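\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,booktabs,tcolorbox,xspace}
\usepackage{hyperref}

\newcommand{\cffa}{{\sc CFFA}\xspace}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lca}{\operatorname{lca}}

\begin{document}

\title{When can a few volunteers be treated almost optimally? A chordal dichotomy and a scheme for cocomparability graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{When can a few volunteers be treated almost optimally?}
\institute{}
\maketitle

\begin{abstract}
In {\sc Conflict free Fair Allocation}, $m$ jobs are shared among $n$ agents with additive utilities. Each agent receives an independent set of a conflict graph, and the smallest utility is maximized. Gupta, Jain and Saurabh characterized the hereditary graph classes on which the problem is fixed-parameter tractable in $n$ \emph{together with the bundle size}. We ask when $n$ alone suffices if a factor $1-\eps$ may be lost.

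We settle this for every hereditary class of chordal graphs, assuming ${\sf FPT}\neq{\sf W}[1]$. If the class misses at least one split graph, there is a deterministic $(1-\eps)$-approximation running in time $f(n,\eps)$ times a fixed polynomial. Otherwise, beating the factor $39/40$ is ${\sf W}[1]$-hard. We also give such a scheme, with $f(n,\eps)=(n/\eps)^{\Oh(n/\eps)}$, for all cocomparability graphs. The earlier schemes of Chiarelli et al.\ for chordal and cocomparability graphs have $n$ in the exponent of $m$. Our schemes allow bundles of any size and a separate target for each agent, and they extend to Nash welfare and maximin shares.
\keywords{Conflict free allocation \and fair allocation \and parameterized approximation \and chordal graphs \and cocomparability graphs.}
\end{abstract}

\section{Introduction}

Picture a festival run by six volunteers. Over the season there are thousands of duties. Every volunteer likes some of them better than others, and certain pairs cannot be done by the same person, because they overlap in time or are too far apart. The organizer wants the least satisfied volunteer to be as satisfied as possible. The team is small, but nothing else is: a single volunteer may end up with hundreds of duties. Can an algorithm exploit the small size of the team alone?

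This is max-min fair allocation with a conflict graph, a model introduced by Chiarelli et al.~\cite{CKMPPS}. For a \emph{constant} number of agents they gave pseudo-polynomial algorithms and fully polynomial approximation schemes on chordal graphs, cocomparability graphs and some other classes. They also proved strong {\sf NP}-hardness for two agents on bipartite graphs. Further classes were added in~\cite{CKMPS}. On chordal and cocomparability graphs these algorithms remember one job per agent, so the number of agents appears in the exponent of the number of jobs. For arbitrarily many agents, approximate maximin share guarantees under conflicts and under interval constraints were obtained in~\cite{HH,LLZ}.

The work closest to ours is that of Gupta, Jain and Saurabh~\cite{GJS}, continued in~\cite{BBG}, which began the parameterized study of the problem. They observed that the number of agents is not a sufficient parameter, and added the size of a bundle. On a hereditary class, the problem with a bound on the bundle size is fixed-parameter tractable for this pair exactly when it is so for one agent. This leaves out the situation above, where the bundles are large. Exact algorithms face serious obstacles there: even maximizing the total utility of interval jobs is ${\sf W}[1]$-hard in the number of agents~\cite{HIMS}.

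We use the model of~\cite{GJS}, except that every agent may have a target of her own. For a set $S$ we write $u(S)=\sum_{j\in S}u(j)$.

\begin{tcolorbox}[colback=gray!5!white,colframe=gray!75!black]
{\sc Conflict free Fair Allocation} (\cffa)\\
{\bf Input:} A set $\A$ of $n$ agents, a set $\I$ of $m$ jobs, a conflict graph $\Hc$ on $\I$, and for each $a\in\A$ a utility function $u_a\colon\I\to\mathbb{Z}_{\ge0}$ and a rational target $\eta_a>0$.\\
{\bf Question:} Are there pairwise disjoint independent sets $\phi(a)$ of $\Hc$, one for each $a\in\A$, with $u_a(\phi(a))\ge\eta_a$?
\end{tcolorbox}

A choice of pairwise disjoint independent sets is an \emph{allocation}, and $\phi(a)$ is the \emph{bundle} of $a$. Jobs may stay unassigned. Numbers are written in binary, and $|\J|$ is the size of an instance $\J$.

\subsection{Our Results and Methods}

\noindent{\bf Parameterized approximation.} A \emph{scheme} receives an instance and $\eps\in(0,1/2]$. It either returns an allocation with $u_a(\phi(a))\ge(1-\eps)\eta_a$ for all $a$, or correctly reports a no-instance. Binary search over a common integer target turns a scheme into a $(1-\eps)$-approximation of the max-min value. A scheme is \emph{efficient} if it runs in time $f(n,\eps)\cdot|\J|^{\Oh(1)}$ for a computable function $f$.

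\smallskip
\noindent{\bf Graph classes.} Conflicts caused by overlapping time slots form an interval graph. We study the two classical generalizations of these graphs; see~\cite{Gol}.
\begin{enumerate}
\item {\bf Jobs occupy parts of a tree.} The \emph{chordal} graphs are the intersection graphs of subtrees of a tree. They include the \emph{split} graphs, whose vertices can be partitioned into a clique and an independent set.
\item {\bf Jobs follow one another.} In a \emph{cocomparability} graph, two jobs conflict when they are incomparable in some partial order, so bundles are chains. For example, $i\prec j$ may mean that after finishing $i$ one can travel to the site of $j$ before it starts.
\end{enumerate}

Our first theorem determines the hereditary classes of chordal graphs that have an efficient scheme.

\begin{theorem}\label{thm:chordal}
Let $\G$ be a hereditary class of chordal graphs.
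\begin{enumerate}
\item If some split graph on $d\ge2$ vertices is not in $\G$, then \cffa on $\G$ has a deterministic scheme with running time $(n+1)^{n\cdot d^{\Oh(1/\eps)}}\cdot|\J|^{\Oh(1)}$.
\item If $\G$ contains all split graphs, then it is ${\sf W}[1]$-hard, with parameter $n$, to distinguish instances on $\G$ with max-min value at least $\eta$ from those with max-min value at most $\frac{39}{40}\eta$.
\end{enumerate}
Hence, if ${\sf FPT}\ne{\sf W}[1]$, the class $\G$ has an efficient scheme if and only if it misses a split graph.
\end{theorem}

The first case covers the strongly chordal graphs, which miss the $3$-sun, and so it covers interval graphs and block graphs. It covers the claw-free chordal graphs. Since there are $2^{\Omega(m^2)}$ split graphs on $m$ vertices, it also covers every hereditary chordal class with $2^{o(m^2)}$ members on $m$ vertices, such as the intersection graphs of paths in a tree.

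On the second generalization no restriction is needed.

\begin{theorem}\label{thm:cocomp}
\cffa on cocomparability graphs has a deterministic scheme with running time $(n/\eps)^{\Oh(n/\eps)}\cdot|\J|^{\Oh(1)}$. This remains true if each agent has her own partial order, in which her bundle must be a chain, provided that the orders are given together with a common linear extension.
\end{theorem}

\noindent{\bf Overview of the proofs.} Both algorithms first treat each agent in isolation and shrink her family of bundles. A discarded bundle $P$ must have a \emph{random} substitute in the smaller family, of almost the same utility, which uses each job outside $P$ only with small probability. Such a substitute hardly disturbs the other agents, whatever they hold. We construct families of substitutes that a dynamic program can follow with only polylogarithmically many states per agent. The product over all agents is then affordable.

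On chordal graphs we substitute job by job. Excluding a split graph bounds the VC-dimension of the subtrees through a node, so they fall into few groups of nearly equal shape. Nearly equal shape does not prevent a substitute from touching the substitute of a valuable job below it. We show that, after a small loss, each job is endangered by only one other job. These dependencies form a forest, which we cut into shallow parts and resolve in $1/\eps$ rounds.

On cocomparability graphs, choosing one job can commit an agent to a long sequence of further jobs, so we substitute whole stretches. We greedily extract a few disjoint chains. If $P$ has little utility on them, a random one of them is a substitute. Otherwise we keep the part of $P$ that lies on them and recurse in the gaps. A portal construction ensures that few gaps have to be considered.

\smallskip
\noindent{\bf Ideas from elsewhere.} Our substitute families are approximate relatives of representative families~\cite{FLPS}, in which the sets to be avoided may be large. Bounded VC-dimension was used to obtain a parameterized approximation scheme for maximum coverage by Badanidiyuru, Kleinberg and Lee~\cite{BKL}. Geometric rounding along a shallow decomposition follows Lampis~\cite{Lam}, deleting a residue class of layers follows Baker~\cite{Bak}, and portals go back to Arora~\cite{Aro}. The lower bound combines the encoding of covering problems by split graphs~\cite{YG} with a gadget of sets and their complements in the style of~\cite{LY}.

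\subsection{A closer look at the guarantees}

The error $\eps$ cannot be removed, nor can the dependence on $1/\eps$ be made polynomial, even without conflicts.

\begin{proposition}\label{prop:exact}
Unless ${\sf FPT}={\sf W}[1]$, \cffa on edgeless graphs has no scheme with running time $f(n)\cdot(|\J|/\eps)^{\Oh(1)}$.
\end{proposition}

\begin{proof}
Packing items with unary sizes into $n$ bins of capacity $B$ is ${\sf W}[1]$-hard in $n$~\cite{JKMS}. We may assume that the total size is at most $nB$, and add unit items until it equals $nB$. A packing then exists exactly when each of $n$ agents can receive total size at least $B$. A scheme with $\eps=1/(B+1)$ decides this.\qed
\end{proof}

Gupta et al.~\cite{GJS} proposed studying other notions of fairness under conflicts. Individual targets give two of them. The \emph{Nash welfare} of an allocation is the geometric mean of the utilities. The \emph{maximin share} $\mu_a$ is the max-min value of the instance in which all $n$ agents have the utility function $u_a$.

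\begin{corollary}\label{cor:other}
On the graph classes of Theorem~\ref{thm:chordal}(1) and on cocomparability graphs, the following can be computed within the respective time bounds.
\begin{enumerate}
\item An allocation whose Nash welfare is at least $1-\eps$ times the optimum.
\item For a given rational $\rho>0$, an allocation giving every agent $a$ at least $(1-\eps)\rho\mu_a$, provided that some allocation gives every agent $a$ at least $\rho\mu_a$.
\end{enumerate}
\end{corollary}

Section~\ref{sec:frame} contains the common part of the algorithms. Theorems~\ref{thm:chordal} and~\ref{thm:cocomp} are proved in Sections~\ref{sec:chordal} and~\ref{sec:cocomp}, and Corollary~\ref{cor:other} in Section~\ref{sec:other}. Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Conflict graphs & Parameter $n$, any bundle size & Reference\\
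\midrule
Chordal, one split graph excluded & efficient scheme & Theorem~\ref{thm:chordal}(1)\\
Cocomparability & efficient scheme & Theorem~\ref{thm:cocomp}\\
Split & ${\sf W}[1]$-hard to beat $39/40$ & Theorem~\ref{thm:chordal}(2)\\
Edgeless & ${\sf W}[1]$-hard to solve exactly & \cite{JKMS}, Proposition~\ref{prop:exact}\\
\bottomrule
\end{tabular}
\smallskip
\caption{Approximability of the max-min value.}\label{tab}
\end{table}

\section{\cffa: Reduction to a single agent}\label{sec:frame}

We may assume that $m\ge2$, that $n\le m$, and that $R=1/\eps$ is an integer with $R\ge10$. It suffices to achieve the factor $1-6\eps$. Throughout the paper,
\[
U=m/\eps,\qquad q=n^2/\eps,\qquad \Lambda=(n/\eps)\log_2 m .
\]
Replace each utility $u_a(j)$ by $\lfloor U\min\{1,u_a(j)/\eta_a\}\rfloor$. A bundle that met its target now has utility at least $U-m=(1-\eps)U$. A bundle of new utility at least $\beta U$ had utility at least $\beta\eta_a$. So from now on utilities lie in $\{0,\dots,U\}$, and we seek an allocation that gives everybody at least $(1-6\eps)U$.

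\begin{definition}\label{def:sub}
Let $\F$ be a family of independent sets that is closed under taking subsets. It is a \emph{substitute family} for $u\colon\I\to\{0,\dots,U\}$ if for every independent set $P$ there is a random member $Q$ of $\F$ such that
\begin{description}
\item[(S1)] $u(Q)\ge\min\{u(P),U\}-3\eps U$ for every outcome, and
\item[(S2)] $\Pr[j\in Q]\le1/q$ for every job $j\notin P$.
\end{description}
\end{definition}

If the agents have different conflict graphs, independence refers to the graph of the agent in question. Nothing else in this section changes.

\begin{lemma}\label{lem:contention}
Let $\F_a$ be a substitute family for $u_a$, for each $a\in\A$. In a yes-instance there are pairwise disjoint sets $Q'_a\in\F_a$ with $u_a(Q'_a)\ge(1-5\eps)U$.
\end{lemma}

\begin{proof}
Let $(P_a)_{a\in\A}$ be a solution. Draw substitutes $Q_a$ for the sets $P_a$ independently. By (S1), $u_a(Q_a)\ge(1-4\eps)U$. Put
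\[
Q'_a=Q_a\setminus\bigcup_{b\ne a}(Q_b\setminus P_b).
\]
For $a\neq b$, a job in $Q'_a\cap Q'_b$ would lie in both $P_a$ and $P_b$. So these sets are disjoint. Given $Q_a$, each of its jobs is removed with probability at most $n/q$, by (S2). Hence $\sum_a u_a(Q_a\setminus Q'_a)/u_a(Q_a)$ has expectation at most $n^2/q=\eps$. In some outcome, therefore, every agent loses at most an $\eps$ fraction of her utility.\qed
\end{proof}

Next we specify how families are represented. Let $T$ be a tree whose nodes are the jobs and at most one further node. A \emph{description of width $S$} on $T$ gives each node a set of at most $S$ states, and each edge a set of allowed pairs of states. Some states of job nodes are called \emph{active}. A labelling of the nodes by states is \emph{consistent} if every edge gets an allowed pair. Each consistent labelling yields the set of jobs whose state is active. These sets form the described family.

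\begin{lemma}\label{lem:dp}
Suppose that we are given descriptions of width $S$, on a common tree $T$, of substitute families for all agents. In time $(S\Lambda)^{\Oh(n)}|\J|^{\Oh(1)}$ we can find an allocation that gives everybody at least $(1-6\eps)U$, or correctly report a no-instance.
\end{lemma}

\begin{proof}
A \emph{joint state} of a node consists of one state per agent, at most one of them active. Consistent labellings by joint states yield exactly the allocations with $\phi(a)\in\F_a$ for all $a$. The vector of utilities is a sum of contributions of the nodes.

We decompose $T$ in a standard way (cf.~\cite{BH}). A \emph{piece} is a subtree with at most three edges leaving it. A piece with at most two leaving edges is split by deleting a centroid. A piece with three leaving edges is split by deleting the median of their three ends inside the piece, and then each component has at most two leaving edges. Starting from $T$, sizes halve at least every second step. So the recursion has depth $\Oh(\log m)$ and creates $\Oh(m)$ pieces.

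For every piece and every choice of joint states for its outside neighbours, we compute a list of labellings of the piece that are consistent, including along the leaving edges. We try every joint state of the deleted node that is allowed with its outside neighbours. We combine the lists of the components two at a time along a balanced binary tree, and finally take the union over the states tried.

After each operation we \emph{prune} the list. Call two utility vectors alike if, in every coordinate, both are zero or both lie in the same interval $[(1+\eps')^k,(1+\eps')^{k+1})$. Pruning keeps one labelling from each class of alike vectors. Prunings are nested to depth at most $D=\Oh(\log^2m)$, and we set $\eps'=\eps/D$. A pruned list then has $\Lambda^{\Oh(n)}$ entries, which gives the running time.

By induction, for every consistent labelling of $T$ the final list contains one that is at least $(1+\eps')^{-D}\ge1-\eps$ times as good in every coordinate. By Lemma~\ref{lem:contention}, in a yes-instance this list contains the required allocation.\qed
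\end{proof}

We shall obtain $S=\Lambda^{g}$ with $g$ independent of $m$. This gives efficient schemes, because $(\ln m)^k\le k!\,m$ implies
\begin{equation}\label{eq:log}
\Lambda^{k}\le k^{\Oh(k)}\cdot m\qquad\text{for integers }k\ge n/\eps .
\end{equation}

\section{\cffa on chordal graphs: Proof of Theorem~\ref{thm:chordal}}\label{sec:chordal}

We begin with the lower bound and then give the algorithm.

\subsection{Hardness when all split graphs are allowed}

We reduce from {\sc Multicolored Clique}, which is ${\sf W}[1]$-hard in $k$~\cite{FHRV}. Here we are given a graph whose vertex set $V$ is partitioned into $V_1,\dots,V_k$, with $k\ge4$, and we seek a clique that meets every part.

Let $N=2^t$ satisfy $|V|<N\le2|V|$. Identify the vertices with distinct nonzero vectors of $\mathbb{F}_2^t$, and put $S_v=\{x\in\mathbb{F}_2^t:\langle v,x\rangle=1\}$. Then $|S_v|=N/2$, and $|S_v\setminus S_{v'}|=N/4$ for $v\ne v'$.

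There is one agent for each pair $\{i,i'\}\subseteq\{1,\dots,k\}$. For each $i$, arrange the $k-1$ agents containing $i$ in a directed cycle. For each arc of each cycle create a \emph{block} of $N$ jobs, a copy of $\mathbb{F}_2^t$. Thus every agent is incident with four blocks.

For each edge between $V_i$ and $V_{i'}$ create a \emph{selector} job of the agent $\{i,i'\}$. If $v$ is the end of this edge in $V_i$, the selector is compatible with the copy of $S_v$ in the block leaving the agent on cycle $i$. It is also compatible with the complement of $S_v$ in the block entering the agent on that cycle. The same rule applies to $i'$. The selector conflicts with every other job, and block jobs do not conflict with one another. So the conflict graph is split, and each selector is compatible with exactly $2N$ jobs. An agent has utility $3N$ for her own selectors, $1$ for the jobs in her four blocks, and $0$ otherwise. Put $\eta=5N$.

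Given a multicolored clique, give each agent the selector of her clique edge and the $2N$ jobs compatible with it. In each block the two incident agents take complementary sets. So this is an allocation in which everybody has utility $\eta$.

Conversely, suppose that everybody has more than $\frac{39}{40}\eta=5N-N/8$. Block jobs alone give at most $4N$, so every agent holds exactly one of her own selectors. Consider an arc of cycle $i$, and let $v,v'\in V_i$ be the ends of the edges selected at its tail and its head. If $v\ne v'$, then the $N/4$ jobs of $S_v\setminus S_{v'}$ in this block are among the $2N$ compatible jobs of both selectors. One of the two agents misses at least $N/8$ of them, a contradiction. So all agents on cycle $i$ select the same vertex of $V_i$, and these $k$ vertices form a clique. This proves Theorem~\ref{thm:chordal}(2).

\subsection{The tree model when a split graph is excluded}

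Let $\Hc$ be chordal, with no induced copy of a split graph $F$ on $d$ vertices. A node of a rooted tree counts as its own ancestor, and $\lca$ denotes the lowest common ancestor. Two subtrees meet exactly when one contains the topmost node of the other.

\begin{lemma}\label{lem:model}
In polynomial time one can compute a rooted tree $T$, whose nodes are the jobs and a root, and for each job $j$ a subtree $T_j$ with topmost node $j$, such that two jobs conflict exactly when their subtrees meet.
\end{lemma}

\begin{proof}
Take a representation of $\Hc$ by subtrees of a tree~\cite{Gav}, and attach a new root. If several subtrees have the same top $x$, subdivide the edge above $x$ and extend them upwards by different amounts. Subtrees that contained this edge receive all the new nodes. Every subtree through a new node contains $x$, so no new intersection arises. Finally, contract every non-root node that is not a top into its parent. Every subtree through such a node also contains the parent, so intersections are again unchanged.\qed
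\end{proof}

A family of sets \emph{shatters} $X$ if every subset of $X$ is the intersection of $X$ with a member. Its \emph{VC-dimension} is the largest size of a shattered set.

\begin{lemma}\label{lem:vc}
For every node $c$, the family $\{T_j:c\in T_j\}$ has VC-dimension at most $d$.
\end{lemma}

\begin{proof}
Suppose that it shatters $d+1$ nodes. None of them lies on the path from $c$ to another. So at most one is an ancestor of $c$, and we can choose $d$ of them that are not. Name these $x_v$, for $v\in V(F)$. None of them is an ancestor of another, since it would then lie on the path from $c$ to that node. Hence they are pairwise compatible jobs.

A job $j$ with $c\in T_j$ is an ancestor of $c$, so $j\notin T_{x_v}$. Thus $j$ conflicts with $x_v$ exactly when $x_v\in T_j$. Let $B$ be the independent side of $F$. For each $v\notin B$ choose a job whose subtree contains $c$ and, among the $d$ named nodes, precisely $x_v$ and the nodes $x_b$ with $b\in B$ adjacent to $v$. These jobs are distinct and form a clique. Together with $\{x_b:b\in B\}$ they induce $F$, a contradiction.\qed
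\end{proof}

We use two classical bounds.

\begin{proposition}\label{prop:vc}
Consider a family of subsets of a finite set, of VC-dimension at most $d$.
\begin{enumerate}
\item {\rm(Sauer~\cite{Sau})} Its members have at most $(z+1)^d$ different intersections with any set of $z$ points.
\item {\rm(Haussler~\cite{Hau})} For any probability measure and any $0<\beta\le1$, a subfamily whose pairwise symmetric differences all have measure at least $\beta$ has at most $e(d+1)(2e/\beta)^d$ members.
\end{enumerate}
\end{proposition}

\subsection{Choosing the jobs that an agent keeps}

Fix an agent with utility function $u$. Her jobs of utility zero remain nodes of $T$ but are otherwise ignored. We construct a set $Z$ of jobs such that few of their subtrees pass through any one node, and such that the independent subsets of $Z$ form a substitute family.

\smallskip
\noindent{\bf Clusters.} Take a centroid decomposition of $T$. The whole tree is a \emph{cluster}, and the components obtained by deleting a centroid of a cluster are the clusters of the next level. Every node $c$ is the chosen centroid of exactly one cluster $C_c$. There are at most $h=\lfloor\log_2(m+1)\rfloor+1$ levels. Clusters of one level are disjoint, and any two clusters are disjoint or nested.

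For a job $j$, let $c(j)$ be the centroid of the smallest cluster containing $T_j$. Then $c(j)\in T_j\subseteq C_{c(j)}$. Put
\[
K_c=\{j:u(j)>0,\ c(j)=c\},\qquad w(c)=\max_{j\in K_c}u(j),
\]
with $w(c)=0$ if $K_c$ is empty. An independent set has at most one job in each $K_c$. All jobs of $K_c$ are ancestors of $c$, so they are linearly ordered by depth.

Suppose first that $w(V(T))\ge2hqU$. Choose a level whose centroids have total weight at least $2qU$, and let $Z$ contain a best job of each nonempty $K_c$ on that level. Then $Z$ is independent. By repeatedly removing a minimal subset of utility at least $U$, which has utility below $2U$, we find $q$ disjoint such subsets. A uniformly random one satisfies (S1) and (S2) for every $P$, and we are done. From now on we assume
\begin{equation}\label{eq:w}
w(V(T))<2hqU,\qquad\text{and we put}\qquad\delta=\frac{\eps}{4h^3q}.
\end{equation}

\noindent{\bf Anchors and marks.} The set of \emph{anchors} of a node $c$ is
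\[
A(c)=\{\lca(c,x):C_x\supseteq C_c\}\ \cup\ \{\lca(c,x):x\in C_c,\ w(x)>\delta\,w(C_c)\}.
\]
Anchors are ancestors of $c$, and $|A(c)|\le h+1/\delta$. In rounds $r=1,\dots,R$ we select sets $Z_r(c)\subseteq K_c$ for all $c$. The \emph{marks} of $c$ in round $r$ are the nodes in
\[
M_r(c)=A(c)\cup Z_1(c)\cup\dots\cup Z_{r-1}(c).
\]

\noindent{\bf Types.} In round $r$ we partition each nonempty $K_c$ into \emph{$r$-types}, so that any two jobs $j,j'$ of one type satisfy
\begin{description}
\item[(T1)] $u(j')\ge(1-\eps)u(j)$;
\item[(T2)] $T_j\cap M_r(x)=T_{j'}\cap M_r(x)$ for every $x$ with $C_x\supsetneq C_c$;
\item[(T3)] $\sum_{x\in C_c}w(x)\,|(T_j\triangle T_{j'})\cap M_r(x)|\le\delta\,w(C_c)$.
\end{description}
The set $Z_r(c)$ consists of the $q$ deepest jobs of each $r$-type, or of all its jobs if it has fewer than $q$. Finally, $Z=\bigcup_{r,c}Z_r(c)$.

\begin{lemma}\label{lem:size}
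The types can be computed in time polynomial in $m$ and $1/\eps$ so that every node lies in $T_j$ for at most $\Lambda^{d^{\Oh(1/\eps)}}$ jobs $j\in Z$.
\end{lemma}

\begin{proof}
Let $z_r=\max_c|M_r(c)|$, so $z_1=\Lambda^{\Oh(1)}$. We take the common refinement of three partitions of $K_c$. Grouping by $\lfloor\log_{1+\eps}u(j)\rfloor$ ensures (T1) with $\Lambda^{\Oh(1)}$ groups. Condition (T2) concerns at most $hz_r$ nodes, so it needs at most $(hz_r+1)^d$ groups, by Lemma~\ref{lem:vc} and Proposition~\ref{prop:vc}(1).

The left side of (T3) is the measure of $T_j\triangle T_{j'}$ under a measure of positive total mass at most $z_r\,w(C_c)$. Call it the distance of $j$ and $j'$. Greedily choose a maximal set of jobs at pairwise distance more than $\delta w(C_c)/2$, and group each job with a chosen job within that distance. This ensures (T3). By Proposition~\ref{prop:vc}(2), there are at most $e(d+1)(4ez_r/\delta)^d$ groups.

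Hence $z_{r+1}\le(\Lambda z_r)^{\Oh(d)}$, and so $z_{R+1}\le\Lambda^{d^{\Oh(1/\eps)}}$. A node lies in at most $h$ clusters, and therefore in the subtrees of at most $hz_{R+1}$ jobs of $Z$.\qed
\end{proof}

\subsection{Correctness of the choice}

\begin{lemma}\label{lem:chordalsub}
The independent subsets of $Z$ form a substitute family for $u$.
\end{lemma}

\begin{proof}
Let $P$ be an independent set of jobs of positive utility.

\smallskip
\noindent{\bf Labels.} For $i\in P$, let $y(i)$ be the lowest anchor of $c(i)$ that is a proper ancestor of $i$, if there is one. If $y(i)$ exists and lies in the subtree of a job of $P$, this job is unique, and we call it the \emph{parent} $\pi(i)$. It is a proper ancestor of $i$ in $T$, so $\pi$ defines a rooted forest on $P$.

Choose a residue $\rho$ such that the jobs whose depth in this forest is $\rho$ modulo $R$ have utility at most $\eps u(P)$. Delete them, and call the remaining set $P_1$. Give each $j\in P_1$ the label $\ell(j)\in\{1,\dots,R-1\}$ that is congruent to $\rho$ minus its depth. Then
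\begin{equation}\label{eq:label}
\ell(\pi(i))=\ell(i)+1\qquad\text{whenever }i,\pi(i)\in P_1 .
\end{equation}

\noindent{\bf Substitutes.} For $j\in P_1$, consider its $\ell(j)$-type. If $j$ is among the $q$ deepest jobs of this type, put $j'=j$. Otherwise let $j'$ be a uniformly random one of these $q$ jobs. In both cases $j'\in Z_{\ell(j)}(c(j))$, and the node $j'$ lies on the path from $j$ down to $c(j)$. In particular, $j'\in T_j$.

\smallskip
\noindent{\bf Discards.} For all distinct $i,j\in P_1$, apply the following rules simultaneously.
\begin{description}
\item[(D1)] Discard $i$ if $C_{c(i)}\subsetneq C_{c(j)}$ and the subtrees $T_j,T_{j'}$ differ on $M_{\ell(j)}(c(i))$.
\item[(D2)] Discard $j$ if $i'\in C_{c(j)}\subsetneq C_{c(i)}$ and $w(c(j))\le\delta\,w(C_{c(i)})$.
\end{description}
Let $P_2$ be the set of remaining jobs, and let $Q=\{j':j\in P_2\}$.

We first show that $Q$ is independent. Otherwise there are distinct $i,j\in P_2$ with $i'\in T_{j'}$. The clusters $C_{c(i)}$ and $C_{c(j)}$ are distinct and both contain $i'$, so one properly contains the other. Put $y=\lca(c(i),c(j))$. We have two facts.
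\begin{enumerate}
\item[(a)] \emph{The node $y$ is an anchor of $c(i)$.} If $C_{c(j)}$ is the larger cluster, this holds by definition. Otherwise it holds because $j$ survived (D2).
\item[(b)] \emph{The subtrees $T_j$ and $T_{j'}$ agree on $M_{\ell(j)}(c(i))$.} If $C_{c(i)}$ is the larger cluster, this is (T2). Otherwise it holds because $i$ survived (D1).
\end{enumerate}
Since $i'$ is an ancestor of $c(i)$, the path from $c(j)$ to $i'$ passes through $y$. This path lies in $T_{j'}$. By (a) and (b), $y\in T_j$, and hence $y\notin T_i$. As $T_i$ contains the path from $c(i)$ up to $i$, the anchor $y$ is a proper ancestor of $i$.

Consequently $y(i)$ exists and lies on the path from $y$ down to $i'$. So $y(i)\in T_{j'}$, and by (b) also $y(i)\in T_j$. This means that $j=\pi(i)$. By~\eqref{eq:label} we have $i'\in Z_{\ell(i)}(c(i))\subseteq M_{\ell(j)}(c(i))$. Applying (b) once more gives $i'\in T_j$. But $i'\in T_i$, which contradicts the independence of $P$.

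Next we bound the discarded utility. Recall that $u(i)\le w(c(i))$, and that the nodes $c(i)$, for $i\in P$, are distinct. By (T3), for a fixed $j$ rule (D1) discards utility at most $\delta\,w(C_{c(j)})$. For a fixed $i$, at most $h$ clusters contain $i'$, so rule (D2) discards utility at most $h\delta\,w(C_{c(i)})$. By~\eqref{eq:w}, the total is at most
\[
(1+h)\,\delta\sum_c w(C_c)\le2h^2\delta\,w(V(T))\le\eps U .
\]
Together with (T1), this gives $u(Q)\ge(1-\eps)^2u(P)-\eps U$, which implies (S1).

Finally, a job $x\notin P$ can enter $Q$ only as the random substitute of the unique job of $P\cap K_{c(x)}$. This has probability at most $1/q$, so (S2) holds.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:chordal}(1)]
We describe the independent subsets of $Z$ on $T$. A state of a node $x$ is either a job $j\in Z$ with $x\in T_j$, or a blank. It is active if it is the job $x$ itself. A pair of states on an edge is allowed if every job whose subtree contains this edge is the state of both ends or of neither. In a consistent labelling, a job therefore labels all of its subtree or none of it. So the described sets are exactly the independent subsets of $Z$.

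The tree $T$ does not depend on the agent. By Lemma~\ref{lem:size}, the width is $\Lambda^{d^{\Oh(1/\eps)}}$. Lemmas~\ref{lem:chordalsub} and~\ref{lem:dp} give a scheme, and~\eqref{eq:log} with $k=n\cdot d^{\Oh(1/\eps)}$ gives its running time.\qed
\end{proof}

\section{\cffa on cocomparability graphs: Proof of Theorem~\ref{thm:cocomp}}\label{sec:cocomp}

A partial order whose chains are the independent sets of a given cocomparability graph can be found in polynomial time~\cite{Gol}. So it suffices to prove the second statement of the theorem. Number the jobs $1,\dots,m$ along the common linear extension.

Fix an agent with order $\prec$ and utility function $u$, and ignore her jobs of utility zero. Add a least element $0$ and a greatest element $m+1$. For $s\prec t$, let $I(s,t)$ be the set of jobs $j$ with $s\prec j\prec t$. An \emph{arc} is a pair $(x,y)$ with $x\prec y$. It \emph{crosses} an integer $g$ if $x\le g<y$. The \emph{load} of a set of arcs is the largest number of them that cross one integer. The vertices of a directed path form a chain. We shall construct a set of arcs of small load whose paths from $0$ to $m+1$ give a substitute family.

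\subsection{Portals on a few chains}

Let $Z$ be a set of jobs, $E$ a set of arcs, and $P\subseteq I(x,y)$ a chain. A \emph{skeleton} of $P$ consists of an $x$--$y$ path $W$ in $E$ and a subset $P'\subseteq P$ such that $P'\cup V(W)$ is a chain and $P'\cap Z\subseteq V(W)$. Its \emph{loss} is $u(P\setminus P')$. The path may use jobs outside $P$.

\begin{lemma}\label{lem:portal}
Let $\tau\le4U$, and let $Z\subseteq I(s,t)$ be the union of $q$ given disjoint chains, with $u(Z)\le2q\tau$. In polynomial time one can compute a set $E$ of arcs on $Z\cup\{s,t\}$, of load $\Lambda^{\Oh(1)}$, such that every chain $P\subseteq I(s,t)$ with $u(P)\le\tau$ has a skeleton from $s$ to $t$ of loss at most $\eps^2\tau$.
\end{lemma}

\begin{proof}
Put
\[
h=\lceil\log_2(8qU)\rceil,\qquad\gamma=\frac{\eps^2}{3qh},\qquad K=\lceil2/\gamma\rceil,\qquad L=\lceil2q(K+1)/\gamma\rceil .
\]
For an integer $x$, let $p(x)=u(\{z\in Z:z\le x\})$. For $0\le i\le h$, an \emph{$i$-cell} is a maximal subset of $Z$ on which $\lfloor p(z)/2^i\rfloor$ is constant. The \emph{$i$-portals} are $s$, $t$, and the first job of each of the $q$ chains in each $i$-cell that it meets.

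Every job of $Z$ is a $0$-portal, because utilities are positive integers. For $i\ge1$, every $i$-portal is an $(i-1)$-portal. The first job of an $i$-cell is an $i$-portal, so the jobs of the cell that are not $i$-portals have total utility less than $2^i$.

Let $E$ contain the arc $(x,y)$ if, for some $i$, both ends are $i$-portals and $p(y)-p(x)\le2L\cdot2^i$. If this arc crosses $g$, then $p(x)\le p(g)\le p(y)$. For given $g$ and $i$, each end is thus a terminal or lies in one of $2L+1$ cells. So the load is at most $(h+1)(q(2L+1)+1)^2=\Lambda^{\Oh(1)}$.

We prove the following statement by induction on $i$.
\begin{quote}
If $x\prec y$ are $i$-portals with $\Delta=p(y)-p(x)\le L\cdot2^i$, then every chain $P\subseteq I(x,y)$ has a skeleton from $x$ to $y$ of loss at most $i\gamma(\Delta+u(P))$.
\end{quote}
For $i=h$, $x=s$ and $y=t$, this gives loss at most $h\gamma(2q+1)\tau\le\eps^2\tau$, as required.

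\smallskip
\noindent{\bf Base case.} For $i=0$, let the path visit all of $P\cap Z$, and take $P'=P$.

\smallskip
\noindent{\bf Induction step.} Put $\lambda=2^{i-1}$. In this step, cells and portals are those of level $i-1$. If $\Delta\le L\lambda$, the induction hypothesis applies directly. So assume $L\lambda<\Delta\le2L\lambda$. Let $P^-$ be the set of $z\in P\cap Z$ with $p(z)\le p(x)+\Delta/2$, and let $P^+=(P\cap Z)\setminus P^-$.

We choose a portal $x'$ as follows. If $P^-$ meets fewer than $q(K+1)$ cells, put $x'=x$. Otherwise consider the last $q(K+1)$ cells that it meets. One of the $q$ chains contains jobs $z_0\prec z_1\prec\dots\prec z_K$ of $P^-$ from $K+1$ different cells among these. For $1\le k\le K$, let $g_k$ be the portal of this chain in the cell of $z_k$. Then
\[
z_{k-1}\prec g_k\preceq z_k .
\]
A job of $P$ that is incomparable with $g_k$ lies strictly between $z_{k-1}$ and $z_k$. So for some $k$ these jobs have total utility at most $u(P)/K$. Put $x'=g_k$.

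Choose $y'$ by the same rule from the first $q(K+1)$ cells met by $P^+$, and put $y'=y$ if there are fewer. If $x'\ne x$, then $x'$ lies between two jobs of $P^-$. If $y'\neq y$, then $y'$ lies between two jobs of $P^+$. Hence $x\preceq x'\prec y'\preceq y$, and both $p(x')-p(x)$ and $p(y)-p(y')$ are at most $\Delta/2\le L\lambda$.

Delete from $P$ the jobs incomparable with $x'$ or with $y'$. This loses at most $2u(P)/K\le\gamma u(P)$. The jobs of $P\cap Z\cap I(x',y')$ lie in at most $2q(K+1)$ cells. Delete those that are not portals, which loses at most $2q(K+1)\lambda\le\gamma\Delta$. The remaining ones, in order, give a path from $x'$ to $y'$. Its arcs belong to $E$, because they join portals and $\Delta\le2L\lambda$.

Complete this path by applying the induction hypothesis to $P\cap I(x,x')$ if $x'\ne x$, and to $P\cap I(y',y)$ if $y'\ne y$. These two applications together lose at most $(i-1)\gamma(\Delta+u(P))$.\qed
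\end{proof}

\subsection{Substituting whole stretches}

For $s\prec t$ and $0\le r\le R$ we define a set of arcs $N_r(s,t)$ on $I(s,t)\cup\{s,t\}$. It always contains $(s,t)$, and for $r=0$ it contains nothing else. For $r\ge1$, do the following for every power of two $\tau$ with $1\le\tau\le4U$.
\begin{enumerate}
\item Choose chains $B_1,\dots,B_q$ in turn. To obtain $B_k$, take a chain of maximum utility, possibly empty, among the jobs $j\in I(s,t)\setminus(B_1\cup\dots\cup B_{k-1})$ with $u(j)\le\tau$. If its utility exceeds $\tau$, keep only its shortest initial segment of utility at least $\tau$. Thus $u(B_k)<2\tau$.
\item For each $k$, add the arcs of the path from $s$ through $B_k$ to $t$.
\item Apply Lemma~\ref{lem:portal} to $Z=B_1\cup\dots\cup B_q$. For each arc $(x,y)$ of the resulting set $E$, add all arcs of $N_{r-1}(x,y)$.
\end{enumerate}
There are $\Oh(Rm^2)$ such sets, each with $\Oh(m^2)$ arcs. They can all be computed in time polynomial in $m$ and $1/\eps$.

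If an arc of $N_{r-1}(x,y)$ crosses $g$, then so does $(x,y)$. Each level of the recursion therefore multiplies the largest load by $\Lambda^{\Oh(1)}$. So $N_R(0,m+1)$ has load $\Lambda^{\Oh(1/\eps)}$.

\begin{lemma}\label{lem:stretch}
For every chain $P\subseteq I(s,t)$ with $u(P)\le2U$ there is a random set $Q$ that satisfies (S2) and has the following properties in every outcome. It is a subset of the inner vertices of an $s$--$t$ path in $N_r(s,t)$, and
\[
u(Q)\ge\Bigl(1-\frac1{r+1}-2r\eps^2\Bigr)u(P).
\]
\end{lemma}

\begin{proof}
We use induction on $r$. If $r=0$ or $P$ is empty, take $Q=\emptyset$. Otherwise let $\tau$ be the power of two with $u(P)\le\tau<2u(P)$, and let $B_1,\dots,B_q$ and $Z$ be the corresponding sets.

\smallskip
\noindent{\bf Case 1: $u(P\cap Z)\le u(P)/(r+1)$.} The chain $P\setminus Z$ was available when each $B_k$ was chosen. Hence $u(B_k)\ge\min\{\tau,u(P\setminus Z)\}=u(P\setminus Z)$. Let $Q$ be $B_k$ for a uniformly random $k$. The chains are disjoint, so (S2) holds.

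\smallskip
\noindent{\bf Case 2: $u(P\cap Z)>u(P)/(r+1)$.} By Lemma~\ref{lem:portal}, $P$ has a skeleton $(W,P')$ of loss at most $2\eps^2u(P)$. Let $s=x_0\prec\dots\prec x_l=t$ be the vertices of $W$. Since $P'\cup V(W)$ is a chain, the sets $P_k=P'\cap I(x_{k-1},x_k)$ partition $P'\setminus Z$. Apply the induction hypothesis to each $P_k$ in $N_{r-1}(x_{k-1},x_k)$, obtaining $Q_k$, and put
\[
Q=(P'\cap Z)\cup Q_1\cup\dots\cup Q_l .
\]
The paths for the sets $Q_k$ concatenate to an $s$--$t$ path in $N_r(s,t)$ that contains $Q$. The sets $I(x_{k-1},x_k)$ are disjoint, so (S2) holds. Finally, $\sum_ku(P_k)\le\frac r{r+1}u(P)$, and therefore
\[
u(P)-u(Q)\le2\eps^2u(P)+\Bigl(\frac1r+2(r-1)\eps^2\Bigr)\frac r{r+1}\,u(P)\le\Bigl(\frac1{r+1}+2r\eps^2\Bigr)u(P).
\]
This completes the induction.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:cocomp}]
Let $\F$ consist of all subsets of the inner vertices of paths from $0$ to $m+1$ in $N_R(0,m+1)$. Given a chain of utility more than $2U$, first shorten it to one of utility between $U$ and $2U$. Since $1/(R+1)+2R\eps^2\le3\eps$, Lemma~\ref{lem:stretch} shows that $\F$ is a substitute family.

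We describe $\F$ on the path with nodes $1,\dots,m$, which is the same for all agents. A state of node $j$ is a triple $(e,f,b)$, where $e,f\in N_R(0,m+1)$, the arc $e$ crosses $j-1$, the arc $f$ crosses $j$, and $b\in\{0,1\}$. We require that either $e=f$ and $b=0$, or $e$ ends at $j$ and $f$ starts at $j$. The state is active if $b=1$. Two consecutive states are allowed if the second arc of the first is the first arc of the second.

Consistent labellings correspond exactly to paths from $0$ to $m+1$ with a chosen subset of inner vertices. The width is at most twice the square of the load, so it is $\Lambda^{\Oh(1/\eps)}$. Lemma~\ref{lem:dp} and~\eqref{eq:log} with $k=\Oh(n/\eps)$ finish the proof.\qed
\end{proof}

\section{Other notions of fairness}\label{sec:other}

\begin{proof}[of Corollary~\ref{cor:other}]
For the first part, let $\phi$ maximize the Nash welfare, which we may assume to be positive. Fix an agent $a$, and let $v_1\ge\dots\ge v_n$ be her utilities for her $n$ best jobs. Every other agent holds at most one job that is worth more than half of her own bundle. So one of these $n$ jobs is not such a job of another agent.

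Replacing $\phi(a)$ by this job alone, and removing it from any other bundle, multiplies the product of the utilities by at least $v_n/(2u_a(\phi(a)))$. Hence $u_a(\phi(a))\ge v_n/2$. By considering the best job in $\phi(a)$, we see that $u_a(\phi(a))\in[v_i/2,\,mv_i]$ for some $i\le n$ with $v_i>0$. Thus one of $\Oh(\Lambda)$ candidate targets lies between $(1-\eps)u_a(\phi(a))$ and $u_a(\phi(a))$. Run the scheme on all $\Lambda^{\Oh(n)}$ vectors of candidates and keep the best allocation.

For the second part, compute $\hat\mu_a\in[(1-\eps)\mu_a,\mu_a]$ for each agent by the max-min approximation. Then run the scheme with targets $\rho\hat\mu_a$, leaving out the agents whose target is zero.

In both parts the guarantee is $(1-\eps)^2$, and it remains to halve $\eps$.\qed
\end{proof}

\section{Outlook}

A small team can be served almost optimally, with bundles of any size, on all cocomparability graphs and on every hereditary chordal class that misses a split graph. We leave three questions open. (i) What is the best ratio achievable on split graphs, and on all chordal graphs, in time $f(n)\cdot|\J|^{\Oh(1)}$? We have not optimized the constant $39/40$. (ii) Can the term $d^{\Oh(1/\eps)}$ in Theorem~\ref{thm:chordal} be replaced by a polynomial in $d$ and $1/\eps$? (iii) Do AT-free graphs or circle graphs have substitute families of polylogarithmic width on a common tree? By Lemma~\ref{lem:dp}, an efficient construction of such families would give an efficient scheme.

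\end{document}
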